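# Stable Assemblies of Unstable Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Contracting recurrent neural networks (RNNs) remain contracting when they are joined by linear negative feedback. We ask whether the parts of such an assembly need to be stable at all. We show that strong negative feedback can replace the worst-case expansion of each module by its average over directions, and that random feedback between two large modules does so. For modules without self-connections, the relevant quantity is the mean singular value of the weights, after diagonal rescaling. If it is below $\pi$, sufficiently many copies can be assembled into a network that contracts under every input, even when each copy alone is multistable or chaotic. If it is above $5.72$, no linear interconnection of any number of copies is contracting. The constant $\pi$ cannot be increased, even when arbitrary linear connections are allowed. This follows from the isoperimetric inequality.

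## 1 Introduction

Models of a single brain area often rely on instability. Decision circuits are multistable, and randomly connected networks become chaotic when their weights are strong (Sompolinsky et al., 1988). A system of many areas must nevertheless respond reproducibly to its inputs. It is therefore useful to know how much local instability the connections between areas can absorb.

Kozachkov, Ennis and Slotine (2022) introduced a convenient setting for this question. In their "RNNs of RNNs", nonlinear modules interact through linear connections. They proved that if each module contracts in a constant metric, and the connections are skew-symmetric in those metrics, then the assembly contracts. Their Theorem 5 supplies such modules by keeping the *largest* singular value of the diagonally rescaled weights below one.

In that argument the feedback cancels from the derivative of the Lyapunov function, so it appears to neither harm nor help. Here we ask: *which modules, stable or not, can be assembled into a contracting network?*

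### 1.1 Contraction and Stabilization by Rotation

The standard combination theorems of contraction analysis start from contracting parts (Lohmiller and Slotine, 1998; Ennis et al., 2023). For the usual certificates this is unavoidable. A skew-adjoint combination contracts in the direct-sum metric only if both parts do (Srinivasan and Slotine, 2021, Theorem 9). Gokhale et al. (2026) give sharp matrix inequalities for Euclidean contraction of RNNs. In their interconnection model, these hold for the whole only if they hold for each part, possibly after local output feedback (their Theorem 20).

The closest positive result is linear. Crauel, Damm and Ilchmann (2007) showed that any matrix with negative trace becomes stable when a suitable large skew-symmetric matrix is added. Their mechanism, averaging along a fast rotation, is also ours. It is related to the enhancement of diffusion by mixing (Constantin et al., 2008).

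The trace cannot answer our question, however. Without self-connections, every Jacobian of an $N$-neuron assembly has trace $-N$, whatever the weights. The difficulty is that an input can switch neurons on and off in resonance with the rotation, however fast it is.

We make three contributions:

- We compute the limiting worst-case contraction rate under strong negative feedback, for a ring of many modules and for two large, randomly connected modules.
- We show that a module without self-connections can be assembled into a contracting network if its *mean* singular value is below $\pi$.
- We prove converses that cover all linear connections. For every such module the condition is necessary up to a factor smaller than two, and $\pi$ is the best constant in it.

## 2 Network of Networks Model

We use the model of Kozachkov et al. (2022), with $p$ modules of $n$ neurons each:

$$\dot x_i=-x_i+W_i\phi(x_i)+\sum_{j\ne i}L_{ij}x_j+u_i(t),\qquad i=1,\dots,p. \tag{1}$$

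The inputs are bounded and measurable. The activation $\phi$ is continuous, and is $C^1$ outside finitely many breakpoints, with $\inf\phi'=0$ and $\sup\phi'=1$. This includes ReLU and $\tanh$. A different maximal slope can be absorbed into the weights.

Write $N=pn$ and $\tilde W=\operatorname{BlockDiag}(W_1,\dots,W_p)$. Let $L=(L_{ij})$, with $L_{ii}=0$. Given positive definite matrices $M_i$, we call $L$ *negative feedback* if

$$M_iL_{ij}=-L_{ji}^TM_j\quad\text{for all }i,j. \tag{2}$$

We do not assume that module $i$ contracts, in $M_i$ or in any other metric.

We call (1) *contracting* if there are $C,\alpha>0$, independent of the input, such that any two solutions with the same input satisfy
$$|x(t)-x'(t)|\le Ce^{-\alpha t}|x(0)-x'(0)|.$$

Throughout, $D$ denotes a diagonal matrix with entries in $[0,1]$. For a measurable signal $D(t)$, let $\Phi_D(t)$ be the fundamental matrix of $\dot\xi=(\tilde WD(t)+L)\xi$. Define the worst-case growth rate, excluding the leak, by

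$$\lambda(L)=\limsup_{t\to\infty}\frac1t\log\sup_D\|\Phi_D(t)\|.$$

The following standard reduction shows that this number decides contraction. All proofs are in Appendix C.

**Proposition 1.** *The network (1) is contracting if and only if $\lambda(L)<1$. In that case one can take $C=1$ in a suitable norm. If $\lambda(L)>1$, some periodic input has a linearly unstable periodic response.*

### 2.1 Strong Negative Feedback Replaces the Worst Direction by the Average Direction

For a module $W$ and a metric $M$, let

$$h(v)=\max_D\ v^TM^{1/2}WDM^{-1/2}v .$$

The module contracts in $M$ when the maximum of $h$ on the unit sphere is below one. We define $\gamma(W,M)$ to be the *mean* of $h$ on the unit sphere. It has the closed form

$$\gamma(W,M)=\frac1{\pi n}\sum_{j=1}^n r_j\big(\sin\theta_j+(\pi-\theta_j)\cos\theta_j\big), \tag{3}$$

where $r_j=\sqrt{(W^TMW)_{jj}(M^{-1})_{jj}}$, and $\theta_j\in[0,\pi]$ satisfies $r_j\cos\theta_j=W_{jj}$.

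For an assembly, put

$$\gamma_i=\gamma(W_i,M_i),\qquad \bar\gamma=\frac1p\sum_i\gamma_i,\qquad K=\max_{i,D}\|M_i^{1/2}W_iDM_i^{-1/2}\|.$$

**Theorem 1 (Many Modules).** *There is a universal constant $C$, and for each $p\ge2$ a number $\omega_p$, with the following property. For any $p$ modules and metrics there is a negative feedback $L$ such that*

$$|\lambda(\omega L)-\bar\gamma|\le CK\sqrt{\frac{\log p}{p}}\qquad\text{for all }\omega\ge\omega_pK.$$

*If $p$ is an odd prime, $L$ can be chosen to connect only nearest neighbors on a ring.*

Neither the error nor the required feedback strength depends on the module size, except through $K$. Only the average of the $\gamma_i$ matters, so some modules can compensate for others.

When the modules are large, two suffice, and the feedback need not be designed.

**Theorem 2 (Two Modules, Random Feedback).** *Let $p=2$. Let $G$ be an $n\times n$ matrix with independent $\mathcal N(0,1/n)$ entries, and set*

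$$L_{12}=M_1^{-1/2}GM_2^{1/2},\qquad L_{21}=-M_2^{-1/2}G^TM_1^{1/2}.$$

*For each $\varepsilon>0$ there are $n_\varepsilon$ and $\omega_\varepsilon$ such that, for $n\ge n_\varepsilon$ and any fixed modules and metrics, the following hold with probability at least $1-\varepsilon$.*

1. *For all $\omega\ge\omega_\varepsilon K$, we have $\min_i\gamma_i-\varepsilon K\le\lambda(\omega L)\le\max_i\gamma_i+\varepsilon K$.*
2. *For all sufficiently large $\omega$, we have $|\lambda(\omega L)-\bar\gamma|\le\varepsilon K$.*

Both theorems give two-sided estimates. By Proposition 1, they locate the actual loss of contraction in these assemblies.

## 3 Which Modules Can Be Assembled?

We now consider modules without self-connections, meaning $W_{jj}=0$ for all $j$. The Sparse Combo Nets of Kozachkov et al. (2022) are of this type. Let $\|\cdot\|_*$ denote the sum of the singular values, and define

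$$\bar\sigma(W)=\inf_{P}\ \frac1n\|PWP^{-1}\|_*,$$

where $P$ ranges over positive diagonal matrices.

**Theorem 3 (Mean Singular Value Restricted Weights).** *If $W$ has zero diagonal, then*
$$\inf_{M\succ0}\gamma(W,M)=\frac{\bar\sigma(W)}{\pi}.$$
*Consequently, if $\bar\sigma(W)<\pi$, then for every sufficiently large $p$ there is a contracting negative feedback assembly of $p$ copies of $W$.*

For comparison, the singular value condition for a single module is $\inf_P\|PWP^{-1}\|<1$. Assembly replaces the largest singular value by the mean, and the bound $1$ by $\pi$.

One might hope to do much better with hierarchical or strongly non-normal connections. The next theorem rules this out. It uses only $\operatorname{tr}L=0$, which holds for every interconnection in (1).

**Theorem 4 (Arbitrary Linear Connections).** *If $W_1,\dots,W_p$ have zero diagonal and $\operatorname{tr}L=0$, then*

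$$\lambda(L)\ge\frac1{C_0}\cdot\frac1p\sum_{i=1}^p\bar\sigma(W_i),\qquad C_0=\frac{2\sqrt6}{\Gamma(5/3)^{3/2}}<5.72.$$

For one natural family of modules, the gap between Theorems 3 and 4 closes as $n$ grows.

**Theorem 5 (Rotational Weights).** *Let $n\ge2$, $a>0$ and $W_{jk}=a\sin(\pi(j-k)/n)$. Then $\bar\sigma(W)=a$. For any number of copies of $W$ and any $L$ with $\operatorname{tr}L=0$,*

$$\lambda(L)\ge\frac{a}{2n\tan\frac{\pi}{2n}}.$$

*Since $2n\tan\frac\pi{2n}\to\pi$, the condition $\bar\sigma(W)<\pi$ cannot be relaxed to any larger constant, even if all linear connections are allowed.*

For $n=2$ this is the antisymmetric matrix in Theorem 7 of Kozachkov et al. (2022), which has no constant contraction metric once $a\ge2$. Copies of it can be assembled into a contracting network when $a<\pi$, and cannot when $a\ge4$.

## 4 Multistable and Chaotic Modules Form Stable Assemblies

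**Mutual inhibition.** Take $\phi=\tanh$ and
$$W=\begin{bmatrix}0&-a\\-a&0\end{bmatrix}.$$
For $a>1$ the isolated module is bistable. Since $\bar\sigma(W)=a$, a ring of these modules can be made contracting for every $a<\pi$. No linear interconnection succeeds for $a\ge4$, because the proof of the lower bound in Theorem 5 is unaffected by changing the sign of a column.

**Random weights.** Let $W_1,W_2$ have zero diagonal and independent $\mathcal N(0,a^2/n)$ entries elsewhere. For isolated $\tanh$ modules, mean-field theory predicts chaos when $a>1$ (Sompolinsky et al., 1988).

With $M_i=I$, equation (3) gives $\gamma_i\to a/\pi$ in probability, and $K\le3a$ with probability tending to one. Connect the modules as in Theorem 2, with a strength that is large enough in terms of $a$ but independent of $n$. With probability tending to one, the pair is contracting if $a<\pi$. If $a>\pi$, it has an unstable periodic response to some input.

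Adapting the metric extends this range. For $M_i=(W_iW_i^T+\delta I)^{-1/2}$ we have $K\le\max_i(\|W_i\|^2+\delta)^{1/2}$. The proof of Theorem 3 also gives $\pi\gamma_i\le\|W_i\|_*/n+\sqrt\delta$. By the quarter-circle law, $\|W_i\|_*/n\to8a/(3\pi)$. Two modules can therefore be made contracting for every $a<3\pi^2/8\approx3.70$.

## 5 Discussion

Negative feedback leaves the distance between two trajectories unchanged, but it rotates their difference. If the rotation is fast and sufficiently varied, no input can keep that difference aligned with an expanding direction. An input can still choose the worst slopes at each instant, and $\gamma$ measures what it gains by doing so. A constant block-diagonal metric cannot detect the effect, because the diagonal blocks of its contraction inequality do not involve $L$.

The effect depends on the linear connections in (1). If the connections between modules also passed through $\phi$, an input could make the slopes vanish, or nearly vanish, in all modules but one. By Proposition 1, each module would then have to contract by itself.

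For multi-area models, the results show that a reliable network need not consist of areas that are reliable in isolation. For stability-constrained learning, they enlarge the set of admissible frozen modules. Whether this improves task performance is a question for experiments.

## References

- R. Barlow, A. Marshall and F. Proschan. Properties of probability distributions with monotone hazard rate. *Ann. Math. Statist.* 34, 1963.
- M. Berger and Y. Wang. Bounded semigroups of matrices. *Linear Algebra Appl.* 166, 1992.
- S. Cameron, S. Fehrenbach, L. Granger, O. Hernandez, S. Shrestha and C. Tamon. Universal state transfer on graphs. *Linear Algebra Appl.* 455, 2014.
- Y. Cho and L. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.
- P. Constantin, A. Kiselev, L. Ryzhik and A. Zlatoš. Diffusion and mixing in fluid flow. *Ann. of Math.* 168, 2008.
- H. Crauel, T. Damm and A. Ilchmann. Stabilization of linear systems by rotation. *J. Differential Equations* 234, 2007.
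- M. Ennis, L. Kozachkov and J.-J. Slotine. Contraction properties of the global workspace primitive. arXiv:2310.01571, 2023.
- A. Gokhale, A. Proskurnikov, Y. Kawano and F. Bullo. A nonlinear separation principle via contraction theory: applications to neural networks, control, and learning. arXiv:2604.15238, 2026.
- L. Kozachkov, M. Ennis and J.-J. Slotine. RNNs of RNNs: recursive construction of stable assemblies of recurrent neural networks. *NeurIPS*, 2022. arXiv:2106.08928.
- W. Lohmiller and J.-J. Slotine. On contraction analysis for non-linear systems. *Automatica* 34, 1998.
- A. Molchanov and Ye. Pyatnitskiy. Criteria of asymptotic stability of differential and difference inclusions encountered in control theory. *Systems Control Lett.* 13, 1989.
- H. Sompolinsky, A. Crisanti and H.-J. Sommers. Chaos in random neural networks. *Phys. Rev. Lett.* 61, 1988.
- A. Srinivasan and J.-J. Slotine. Contracting dynamical systems in Banach spaces. arXiv:2112.13541, 2021.
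- R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

# Appendix

## A Extended Background

We use the following classical facts. In estimates, $c$ and $C$ denote positive universal constants that may change from line to line.

**(F1) Joint spectral radius** (Berger and Wang, 1992). The joint spectral radius of a bounded set of matrices is the supremum of $\rho(A_k\cdots A_1)^{1/k}$ over finite products, where $\rho$ is the spectral radius.

**(F2) Kronecker–Weyl theorem.** Along a linear flow on a torus with rationally independent frequencies, time averages of a continuous function converge to its Haar average.

**(F3) Concentration and nets** (Vershynin, 2018, Chapters 2, 4 and 5). Let $F$ be $\ell$-Lipschitz on the unit sphere of $\mathbb R^m$, or on $SO(m)$ with the Frobenius distance. Under the uniform measure,
$$\mathbb P(|F-\mathbb EF|>s)\le2e^{-cms^2/\ell^2}.$$
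For an average of $p$ independent such variables, $m$ may be replaced by $mp$. For $\delta\le1$, the unit sphere and unit ball of $\mathbb R^m$ contain $\delta$-nets of size at most $(3/\delta)^m$.

**(F4) Quarter-circle law.** For $G$ as in Theorem 2, $\|G\|\to2$ in probability. The empirical distribution of its singular values converges in probability to the density $\pi^{-1}\sqrt{4-s^2}$ on $[0,2]$.

**(F5) Log-concavity.** Marginals of log-concave densities are log-concave (Prékopa's theorem). If $X\ge0$ has a log-concave density, then $(\mathbb EX^q/\Gamma(q+1))^{1/q}$ is nonincreasing in $q>0$ (Barlow et al., 1963).

**(F6) Isoperimetric inequality for polygons.** A convex polygon with at most $m$ sides satisfies $\text{perimeter}^2\ge4m\tan(\pi/m)\cdot\text{area}$.

## B Limitations

For an individual module with $\pi\le\bar\sigma(W)<C_0$, our results do not in general decide whether a contracting assembly exists. Theorems 1 and 2 allow self-connections, but Theorems 3 and 4 do not. The feedback strengths and network sizes in the proofs are not optimized and may be large. Finally, the model has continuous time and no transmission delays.

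## C Proofs for Main Results

### C.1 Proof of Proposition 1

For $\beta>\lambda(L)$, define

$$V(\xi)=\sup_{t\ge0,\,D}e^{-\beta t}|\Phi_D(t)\xi|.$$

This is the usual converse Lyapunov construction (cf. Molchanov and Pyatnitskiy, 1989). The supremum is finite and defines a norm. Concatenating signals gives

$$V(\Phi_D(t)\xi)\le e^{\beta t}V(\xi). \tag{4}$$

The difference of two solutions of (1) is $e^{-t}\Phi_D(t)(x(0)-x'(0))$, where $D$ contains the difference quotients of $\phi$. If $\lambda(L)<1$, choosing $\beta<1$ in (4) proves contraction.

For the converse, call a signal $D^*$ on $[0,t]$ *realizable* if $D^*=\operatorname{diag}\phi'(x^*)$ for a closed, piecewise linear path $x^*$ whose coordinates spend zero time at breakpoints. Extended periodically, this path solves (1) with the bounded periodic input
$$u=\dot x^*+x^*-\tilde W\phi(x^*)-Lx^*.$$
The difference quotients along nearby solutions converge to $D^*$ almost everywhere. The derivative of the time-$t$ flow at $x^*(0)$ is therefore $e^{-t}\Phi_{D^*}(t)$.

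Every signal $D$ is a weak-$*$ limit of piecewise constant signals with entries in $\{0,1\}$. Each of these is an $L^1$ limit of realizable signals: let the path rest at points with slopes near $0$ or $1$, and move quickly between them. Moreover, $\Phi_D(t)$ is weak-$*$ continuous in $D$, by Arzelà–Ascoli and uniqueness of solutions. Thus the matrices $\Phi_{D^*}(t)$ are dense among the matrices $\Phi_D(t)$.

If (1) is contracting, it follows that $\|\Phi_D(t)\|\le Ce^{(1-\alpha)t}$ for all $D$, so $\lambda(L)<1$.

Finally, the bounded set $\{\Phi_D(1)\}$ has joint spectral radius $e^{\lambda(L)}$. If $\lambda(L)>1$, then (F1) gives $k$ and $D$ with $\rho(\Phi_D(k))>e^k$. The same inequality holds for some realizable signal, whose path is an unstable periodic response. ∎

### C.2 Averaging Along the Feedback

We first verify (3). Put $b_j=M^{1/2}We_j$ and $c_j=M^{-1/2}e_j$. Then $|b_j||c_j|=r_j$ and $b_j^Tc_j=W_{jj}$, and

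$$h(v)=\sum_j\big[(b_j^Tv)(c_j^Tv)\big]_+ . \tag{5}$$

Since $h$ is homogeneous of degree two, its spherical mean is $1/n$ times its mean under a standard Gaussian. In polar coordinates on a plane containing $b_j$ and $c_j$, the Gaussian mean of the $j$th term is

$$\frac{r_j}\pi\int_0^{2\pi}[\cos s\,\cos(s-\theta_j)]_+\,ds=\frac{r_j}\pi\big(\sin\theta_j+(\pi-\theta_j)\cos\theta_j\big).$$

This is the arc-cosine kernel of Cho and Saul (2009), and (3) follows.

For an assembly, let $\Theta=\operatorname{BlockDiag}(M_i^{1/2})$. Condition (2) says that $S=\Theta L\Theta^{-1}$ is skew-symmetric. Let $h_i$ be the function $h$ of module $i$, and put $H(z)=\sum_ih_i(z_i)$. Then $H(z)$ is the maximum of $z^TAz$ over the matrices $A=\Theta\tilde WD\Theta^{-1}$, all of which have norm at most $K$. Hence

$$0\le H(z)\le K|z|^2,\qquad |H(z)-H(z')|\le K(|z|+|z'|)|z-z'|,$$

and the same bounds hold for each $h_i$.

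**Lemma 1.** *Suppose that for some $T>0$ and every unit vector $z$,*
$$\alpha_-\le\frac1T\int_0^TH(e^{tS}z)\,dt\le\alpha_+ .$$
*Then $\alpha_--K^2T/\omega\le\lambda(\omega L)\le\alpha_++K^2T/\omega$ for every $\omega>0$.*

*Proof.* In the coordinates $z=\Theta\xi$ the system is $\dot z=(A(t)+\omega S)z$. The direction $v=z/|z|$ satisfies

$$\dot v=\omega Sv+(I-vv^T)Av,\qquad \frac d{dt}\log|z|=v^TAv.$$

Let $\hat v(t)=e^{\omega tS}v(0)$. Variation of constants gives $|v(t)-\hat v(t)|\le Kt$, and so $|v^TAv-\hat v^TA\hat v|\le2K^2t$. On a window of length $\tau=T/\omega$,

$$\left|\log\frac{|z(\tau)|}{|z(0)|}-\int_0^\tau\hat v^TA\hat v\,dt\right|\le K^2\tau^2.$$

The integral is at most $\tau\alpha_+$ for every signal. It is at least $\tau\alpha_-$ for the signal that switches on exactly the positive terms of (5) along $\hat v(t)$. Applying these statements on consecutive windows proves both bounds. ∎

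Multiplying all $W_i$ and $L$ by a positive number multiplies $\lambda$, $K$ and the $\gamma_i$ by that number. The case $K=0$ is trivial, so we take $K=1$ in the next two proofs.

### C.3 Proof of Theorem 1

We choose a feedback that carries perturbations through all the modules, with a different orientation in each.

**Orientations.** Let $O_1,\dots,O_p$ be independent, uniformly random orthogonal $n\times n$ matrices. For a fixed unit vector $v$, (F3) gives

$$\mathbb P\Big(\Big|\frac1p\sum_ih_i(O_iv)-\bar\gamma\Big|>s\Big)\le2e^{-cnps^2}.$$

Take $s$ to be a large constant times $\sqrt{\log p/p}$. Apply a union bound over a $1/p$-net of size at most $(3p)^n$, and extend by the Lipschitz bound and homogeneity. We obtain fixed matrices $O_i$ such that

$$\Big|\frac1p\sum_ih_i(O_iv)-\bar\gamma|v|^2\Big|\le C\sqrt{\frac{\log p}p}\,|v|^2\qquad\text{for all }v\in\mathbb R^n. \tag{6}$$

**Connections.** Let $\Pi$ be a $p\times p$ signed cyclic shift, $(\Pi y)_i=\pm y_{i+1}$, with signs chosen so that $\det\Pi=1$. It acts by rotations on $\lfloor p/2\rfloor$ mutually orthogonal planes, and fixes the remaining line if $p$ is odd. Let $\mathcal T$ be the torus of all rotations of these planes, so that $\Pi\in\mathcal T$. Let $Z$ be a skew-symmetric matrix that rotates the planes with rationally independent frequencies and vanishes on the remaining line.

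If $p$ is an odd prime, we can take the unsigned shift and $Z=\Pi-\Pi^T$. Its frequencies are $2\sin(2\pi k/p)$ for $1\le k\le(p-1)/2$. They are rationally independent because the primitive $p$th roots of unity are. This property of prime cycles also underlies quantum state transfer (Cameron et al., 2014).

Put $O=\operatorname{BlockDiag}(O_i)$ and

$$S=O(Z\otimes I_n)O^T,\qquad L=\Theta^{-1}S\Theta.$$

The matrix $S$ is skew-symmetric, with blocks $Z_{ij}O_iO_j^T$. Thus $L$ is negative feedback with zero diagonal blocks. In the prime case it connects only neighbors on a ring.

**Time averages.** Write a unit vector as $z=O\zeta$. For $R\in\mathcal T$, set

$$\zeta_i(R)=\sum_jR_{ij}\zeta_j,\qquad F(R)=\sum_ih_i(O_i\zeta_i(R)).$$

Then $H(e^{tS}z)=F(e^{tZ})$.

Let $R$ be uniform on $\mathcal T$. Since $\Pi R$ has the same law as $R$, the vectors $\zeta_i(R)$ all have the same law up to sign. In particular $\mathbb E|\zeta_1(R)|^2=1/p$. Each $h_i$ is even, so

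$$\mathbb EF(R)=\mathbb E\sum_ih_i(O_i\zeta_1(R)).$$

By (6), this is within $C\sqrt{\log p/p}$ of $\bar\gamma$.

Whatever the modules and $\zeta$, the function $F$ on $\mathcal T$ is bounded by $1$ and is $2$-Lipschitz in operator norm. Such functions form a compact set in the uniform norm, so the convergence in (F2) is uniform over them. Hence there is $T_p$, depending only on $p$, such that the time average over $[0,T_p]$ is within $1/p$ of $\mathbb EF$. Lemma 1 now gives the theorem with $\omega_p=pT_p$. ∎

### C.4 Proof of Theorem 2

Here
$$S=\begin{bmatrix}0&G\\-G^T&0\end{bmatrix}.$$
Put $g_i(v)=h_i(v)-\gamma_i|v|^2$. Each $g_i$ has mean zero on every sphere centered at the origin, and is $8$-Lipschitz on the ball of radius two.

Fix $\delta\in(0,1/2)$. We claim that for some integer $T=T(\delta)$,

$$\sup_{|z|=1}\Big|\frac1T\int_0^Tg_i\big((e^{tS}z)_i\big)\,dt\Big|\le C\delta,\qquad i=1,2, \tag{7}$$

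with probability tending to one as $n\to\infty$, uniformly over the modules. By symmetry it suffices to treat $g=g_1$. The proof uses a parameter $\eta>0$, chosen in Step 3 in terms of $\delta$ alone. We choose $T$ in Step 4.

**Step 1: Frequency bands.** Replacing $G$ by $UG$, with $U$ independent and uniform on $SO(n)$, does not change its law. We condition on $G$ and prove (7) for $UG$.

Let $s_j$ and $q_j$ be the singular values and left singular vectors of $G$. For $k=1,\dots,3T$, let $I_k$ be the set of $j$ with $(k-1)/T\le s_j<k/T$. The density in (F4) is at most $2/\pi<1$. We may therefore assume that these bands contain all indices, and that $|I_k|\le n/T$.

Along an orbit of unit norm, the state of the first module has the form $Uy(t)$, where

$$y(t)=\sum_j\operatorname{Re}(\zeta_je^{-\mathrm is_jt})\,q_j,\qquad\zeta\in\mathbb C^n,\quad|\zeta|=1.$$

We must bound $F_\zeta(U)=\frac1T\int_0^Tg(Uy(t))\,dt$. This is $8$-Lipschitz in $\zeta$, so we may restrict $\zeta$ to a $\delta$-net of size at most $(3/\delta)^{2n}$.

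For a given $\zeta$, call a band *heavy* if $\sum_{j\in I_k}|\zeta_j|^2>\eta$, and *light* otherwise. Split $y=y'+y''$ into its heavy and light parts. Let $E$ be the span of the $q_j$ in heavy bands. There are at most $2^{3T}$ possible subspaces $E$, and each has dimension

$$d\le n/(\eta T).$$

Our choice of $T$ will ensure $d\le\delta^2n$.

**Step 2: The light part has no preferred direction.** Fix $w\in\mathbb R^n$. Put $\beta_j=\zeta_jw^Tq_j$ on light bands and $\beta_j=0$ on heavy bands. Let $B_k=\sum_{j\in I_k}|\beta_j|$. By Cauchy–Schwarz, $\sum_kB_k^2\le\eta|w|^2$.

Bound the indicator of $[0,T]$ by $e^{1/2}e^{-t^2/(2T^2)}$ and integrate over $\mathbb R$. This gives

$$\begin{aligned}\frac1T\int_0^T|w^Ty''|^2dt&\le C\sum_{j,l}|\beta_j||\beta_l|e^{-T^2(s_j-s_l)^2/2}\\&\le C\sum_{k,m}B_kB_m\,e^{-(|k-m|-1)_+^2/2}\le C\eta|w|^2.\end{aligned}$$

Summing over the rows of any matrix $X$, we obtain

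$$\frac1T\int_0^T|Xy''|^2dt\le C\eta\|X\|_F^2. \tag{8}$$

**Step 3: Averaging out the light part.** Let $R$ be uniform on the rotations that fix $E$ pointwise. These form a copy of $SO(n-d)$, with $n-d\ge n/2$. Define $\bar F_\zeta(U)=\mathbb E_RF_\zeta(UR)$.

By (8), the map $R\mapsto F_\zeta(UR)$ is $C\sqrt\eta$-Lipschitz. Moreover, $UR$ has the same law as $U$, and $\bar F_\zeta(UR)=\bar F_\zeta(U)$. Thus (F3) gives

$$\mathbb P\big(|F_\zeta(U)-\bar F_\zeta(U)|>\delta\big)\le2e^{-cn\delta^2/\eta}.$$

Choose $\eta$ so that $c\delta^2/\eta\ge2\log(3/\delta)+1$. With probability at least $1-2e^{-n}$, we then have $|F_\zeta-\bar F_\zeta|\le\delta$ on the whole net.

Explicitly, $\bar F_\zeta(U)$ is the time average of $\mathbb E\,g(Uy'+|y''|\vartheta')$, where $\vartheta'$ is uniform on the unit sphere of $(UE)^\perp$. Realize $\vartheta'$ as the normalized projection of a uniform unit vector $\vartheta\in\mathbb R^n$. Then $\mathbb E|\vartheta-\vartheta'|\le\sqrt{2d/n}\le2\delta$. Writing $\psi(v,r)=\mathbb E_\vartheta\, g(v+r\vartheta)$, we conclude that

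$$\Big|\bar F_\zeta(U)-\frac1T\int_0^T\psi\big(Uy'(t),|y''(t)|\big)\,dt\Big|\le C\delta. \tag{9}$$

**Step 4: The heavy part has low dimension.** Fix $(v,r)$ in the unit ball of $E\times\mathbb R$. The law of $Uv+r\vartheta$ is rotation invariant, so $\mathbb E_U\psi(Uv,r)=0$. By (F3),
$$\mathbb P(|\psi(Uv,r)|>\delta)\le2e^{-c_1n\delta^2}$$
for a universal $c_1>0$.

Take a union bound over all $E$, and over a $\delta$-net of each such ball. The failure probability is at most

$$2^{3T+1}(3/\delta)^{n/(\eta T)+1}e^{-c_1n\delta^2}.$$

Choose $T$ so that $1/(\eta T)\le\delta^2$ and $\log(3/\delta)/(\eta T)\le c_1\delta^2/2$. The failure probability then tends to zero as $n\to\infty$. Since $\psi$ is Lipschitz, we get $|\psi(Uv,r)|\le C\delta$ on all these balls. Together with Step 3 and (9), this proves (7).

**Step 5: Conclusion.** We have
$$H(z)=\gamma_1|z_1|^2+\gamma_2|z_2|^2+g_1(z_1)+g_2(z_2).$$
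On the event (7), Lemma 1 applies with $\alpha_-=\min_i\gamma_i-C\delta$ and $\alpha_+=\max_i\gamma_i+C\delta$. Taking $\delta$ to be a small multiple of $\varepsilon$, and $\omega_\varepsilon=T/\delta$, proves the first assertion.

For the second, note that (7) also holds with $T$ replaced by any multiple $kT$. Almost surely $G$ is invertible, and along $\dot z=Sz$,

$$\frac d{dt}\big(z_1^TG^{-T}z_2\big)=|z_2|^2-|z_1|^2.$$

The averages of $|z_1|^2$ and $|z_2|^2$ over $[0,kT]$ therefore tend to $1/2$, uniformly over unit initial vectors. For large $k$, Lemma 1 applies with $\alpha_\pm=\bar\gamma\pm C\delta$. ∎

### C.5 Proof of Theorem 3

When $W$ has zero diagonal, (3) reads $\gamma(W,M)=\frac1{\pi n}\sum_jr_j$. It suffices to show that every square matrix $W$ satisfies

$$\inf_{M\succ0}\sum_j\sqrt{(W^TMW)_{jj}(M^{-1})_{jj}}=\inf_P\|PWP^{-1}\|_*. \tag{10}$$

Given $M$, factor $PWP^{-1}=(PM^{-1/2})(M^{1/2}WP^{-1})$. The inequality $\|XY\|_*\le\frac12(\|X\|_F^2+\|Y\|_F^2)$ gives

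$$\|PWP^{-1}\|_*\le\frac12\sum_j\Big(P_{jj}^2(M^{-1})_{jj}+P_{jj}^{-2}(W^TMW)_{jj}\Big).$$

The infimum of the right side over $P$ is $\sum_jr_j$. This proves "$\ge$" in (10).

Conversely, given $P$, let $X=PWP^{-1}$ have singular values $s_j$. Put $Q=(XX^T+\delta I)^{-1/2}$ and $M=PQP$. Then $r_j^2=(X^TQX)_{jj}(Q^{-1})_{jj}$. By Cauchy–Schwarz,

$$\sum_jr_j\le\sqrt{\operatorname{tr}(X^TQX)\operatorname{tr}(Q^{-1})}\le\sum_j\sqrt{s_j^2+\delta}.$$

Letting $\delta\to0$ proves (10).

If $\bar\sigma(W)<\pi$, fix $M$ with $\gamma(W,M)<1$ and use it in every module. Then $K$ does not depend on $p$. Theorem 1 gives $\lambda(\omega L)<1$ for large $p$ and $\omega$, and Proposition 1 gives contraction. ∎

### C.6 Proof of Theorem 4

Both converses rest on the following lemma, in which the connections disappear after an integration by parts. Let $w_j$ be the $j$th column of $\tilde W$, and write $\partial_w=w^T\nabla$. From here on, $x_j$ denotes a scalar coordinate of $x\in\mathbb R^N$.

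**Lemma 2.** *Suppose $\operatorname{tr}L=\operatorname{tr}\tilde W=0$ and $\beta>\lambda(L)$. There is a probability density $f\propto e^{-V}$, with $V$ a norm on $\mathbb R^N$, such that*

$$\beta\ge\frac1{2N}\sum_{j=1}^NJ_j,\qquad J_j=\int|x_j|\,|\partial_{w_j}f|\,dx.$$

*Proof.* Take $V$ from (4). It is Lipschitz, hence differentiable almost everywhere. At a point of differentiability, apply (4) to a constant signal and differentiate at $t=0$:

$$\nabla V^T(\tilde WD+L)x\le\beta V(x)=\beta\,\nabla V^Tx.$$

Maximizing over $D$, and using $[s]_+=(s+|s|)/2$, gives

$$\nabla V^T\big(L+\tfrac12\tilde W\big)x+\frac12\sum_j|x_j|\,|\partial_{w_j}V|\le\beta\,\nabla V^Tx.$$

Multiply by $f$ and integrate. Since $f\nabla V=-\nabla f$, integration by parts gives $\int f\,\nabla V^TAx\,dx=\operatorname{tr}A$ for every matrix $A$. The first term therefore vanishes, and the right side becomes $\beta N$. ∎

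Let $\mathbb E$ denote expectation under $f$. This density is even and log-concave, with covariance $\Sigma\succ0$. Fix $j$ with $w_j\ne0$, and put

$$\varrho=\sqrt{w_j^T\Sigma^{-1}w_j},\qquad Y=\frac{w_j^T\Sigma^{-1}x}{\varrho},\qquad\mu=\mathbb E|x_j|^{2/3}.$$

Then $\mathbb EY^2=1$ and $\partial_{w_j}Y=\varrho$. Because $\tilde W$ has zero diagonal, $x_j$ is constant along lines parallel to $w_j$.

Define $\chi(s)=\frac32\int_0^s[1-t^2]_+\,dt$, so that $|\chi|\le1$ and $\chi'(s)\ge\frac32(1-s^2)$. For $\kappa>0$, put $b=\kappa|x_j|^{1/3}$. Integrating by parts along those lines on which $x_j\neq0$,

$$\begin{aligned}J_j&\ge-\int|x_j|\,\chi(Y/b)\,\partial_{w_j}f\,dx=\varrho\,\mathbb E\Big[\frac{|x_j|}b\,\chi'(Y/b)\Big]\\&\ge\frac{3\varrho}2\,\mathbb E\Big[\frac{|x_j|}b-\frac{|x_j|Y^2}{b^3}\Big]=\frac{3\varrho}2\Big(\frac\mu\kappa-\frac1{\kappa^3}\Big).\end{aligned}$$

The choice $\kappa^2=3/\mu$ gives $J_j\ge\varrho\mu^{3/2}/\sqrt3$.

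The variable $|x_j|$ has a log-concave density. By (F5) with exponents $2/3$ and $2$,
$$\mu^{3/2}\ge\Gamma(5/3)^{3/2}\sqrt{\Sigma_{jj}/2}.$$
Hence

$$J_j\ge\frac2{C_0}\sqrt{(\tilde W^T\Sigma^{-1}\tilde W)_{jj}\,\Sigma_{jj}},$$

which also holds when $w_j=0$. Now use Lemma 2, and apply (10) to $\tilde W$ with $M=\Sigma^{-1}$:

$$\beta\ge\frac1{C_0N}\inf_P\|P\tilde WP^{-1}\|_*=\frac1{C_0\,p}\sum_i\bar\sigma(W_i).$$

The equality holds because $\|\cdot\|_*$ is additive over diagonal blocks. Letting $\beta\downarrow\lambda(L)$ completes the proof. ∎

### C.7 Proof of Theorem 5

For $j=1,\dots,n$, define the planar unit vectors

$$\nu_j=\big(\cos\tfrac{\pi j}n,\ \sin\tfrac{\pi j}n\big),\qquad\nu_j^\perp=\big(-\sin\tfrac{\pi j}n,\ \cos\tfrac{\pi j}n\big).$$

Then $W_{kj}=a\,\nu_k^T\nu_j^\perp$ and $\sum_j\nu_j\nu_j^T=\frac n2I$. Thus $W$ is skew-symmetric of rank two, with nonzero eigenvalues $\pm\mathrm ian/2$, and $\|W\|_*=an$. The sum of the singular values of a matrix is at least the sum of the moduli of its eigenvalues. No rescaling can therefore decrease $\|W\|_*$, and $\bar\sigma(W)=a$.

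Take $\beta>\lambda(L)$ and the density $f$ of Lemma 2. Fix one module and number its neurons $1,\dots,n$. We will show that

$$\sum_{j=1}^nJ_j\ge a\cot\frac\pi{2n}. \tag{11}$$

Summing (11) over the modules, and letting $\beta\downarrow\lambda(L)$ in Lemma 2, then proves the theorem.

**Reduction to a plane.** Define $\iota:\mathbb R^2\to\mathbb R^N$ by $(\iota\xi)_k=\nu_k^T\xi$ inside the module, and zero outside it. Then $w_j=a\,\iota\nu_j^\perp$.

For $x^0$ orthogonal to the range of $\iota$, put $F(\xi)=f(x^0+\iota\xi)$. This function is Lipschitz and log-concave, and decays exponentially. By Fubini's theorem, (11) follows if, for every $x^0$,

$$\sum_{j=1}^n\int_{\mathbb R^2}|x_j^0+\nu_j^T\xi|\,|\partial_{\nu_j^\perp}F|\,d\xi\ \ge\ \cot\frac\pi{2n}\int_{\mathbb R^2}F\,d\xi. \tag{12}$$

**Reduction to widths.** On the line $\nu_j^T\xi=s$, the function $F$ is unimodal. Its total variation there is $2m_j(s)$, where $m_j(s)$ is its maximum on the line. The $j$th integral in (12) therefore equals $2\int|x_j^0+s|\,m_j(s)\,ds$.

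For $0<t<\max F$, the set $\Omega_t=\{F\ge t\}$ is a convex body. Let $\ell_j(t)$ be its width in direction $\nu_j$. The set $\{m_j\ge t\}$ is an interval of length $\ell_j(t)$. The integral of $|x_j^0+s|$ over any interval of length $\ell$ is at least $\ell^2/4$. Integrating over levels, the left side of (12) is at least

$$\frac12\int_0^{\max F}\sum_{j=1}^n\ell_j(t)^2\,dt. \tag{13}$$

**Isoperimetry.** The $2n$ supporting lines of $\Omega_t$ with outer normals $\pm\nu_j$ bound a polygon containing $\Omega_t$. Consecutive normals differ by the angle $\pi/n$. If $d_1,\dots,d_{2n}$ are the support numbers in cyclic order, the $k$th side has length
$$\frac{d_{k-1}+d_{k+1}-2d_k\cos(\pi/n)}{\sin(\pi/n)},$$
which may be zero. Since $\sum_kd_k=\sum_j\ell_j(t)$, the perimeter is $2\tan\frac\pi{2n}\sum_j\ell_j(t)$.

Cauchy–Schwarz and (F6), with $m=2n$, now give

$$\sum_j\ell_j(t)^2\ge\frac1n\Big(\sum_j\ell_j(t)\Big)^2\ge2\cot\frac\pi{2n}\cdot\operatorname{area}(\Omega_t).$$

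Substituting into (13), and using $\int\operatorname{area}(\Omega_t)\,dt=\int F\,d\xi$, proves (12). ∎
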